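# Realized Sharpe Ratios of PSAHARA Portfolios: Two Peaks from Zero Crossing and Logarithmic Divergence under Ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under piecewise symmetric asymptotic hyperbolic absolute risk aversion (PSAHARA) utility, the optimal value of a fund may become negative. Liu and Shen (2024) found in simulations that the Sharpe ratio of such a fund has two peaks, and attributed them to the manager's option. We determine the high-frequency limit of the realized Sharpe ratio for the whole PSAHARA family. There are three regimes. If the fund never reaches zero, the ratio converges to a functional of the path. If the fund crosses zero, the limit is a self-normalized Cauchy variable that is independent of the entire market history. If the fund first reaches zero at maturity, the ratio computed from $n$ returns diverges to $-\infty$ like $\log n$ times a half-normal variable. The last two limit laws contain no parameter of the utility, the contract or the market. We prove that the density in the second regime has exactly two peaks, both logarithmic poles. In the limit, the option is neither necessary nor sufficient for these peaks, and they do not separate winning funds from losing ones.

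**Keywords:** PSAHARA utility, convex compensation, Sharpe ratio, self-normalized sums, stable convergence

## 1 Introduction

Hedge fund managers are often paid with an option on the fund and judged by its Sharpe ratio. The effect of the option on portfolio choice has been studied at length since Carpenter (2000). Liu and Shen (2024) combine it with the SAHARA preference of Chen, Pelsser and Vellekoop (2011), which is defined on the whole real line. They introduce the PSAHARA family and obtain its optimal portfolio explicitly.

Their empirical study ends with a curious finding. Most simulated funds make a profit, yet the Sharpe ratios form two peaks, whichever volatility estimator is used. The authors read the peaks as large gains and large losses produced by the gambling that the option encourages. This raises a question: *what is the law of the Sharpe ratio realized along an optimal PSAHARA path, and what does it say about the outcome of the investment?* We answer it in the limit of frequent observation, with three contributions.

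First, we prove a limit theorem for the whole family (Theorem 1). The regime is decided by the first time at which the fund is worth zero. After a crossing of zero, the realized Sharpe ratio is asymptotically independent of the path, so its sign is a fair coin even for a fund that ends very rich. Under ruin at maturity, the ratio divided by $\log n$ converges in law to $-\sqrt{2/\pi}\,|N|$, with $N$ standard normal. This last regime covers Carpenter's model, and also a Black–Scholes call that expires worthless.

Second, we determine the shape of the limit density after a crossing (Theorem 2). It increases on $[0,1)$, is nonincreasing on $(1,\infty)$, and has logarithmic poles at $\pm1$ with coefficient $\pi^{-2}$.

Third, we separate the role of the option from that of negative wealth (Theorem 3). In the calibration of Liu and Shen, the entire limit law below $1.76$ comes from zero crossing. The two peaks remain when the option is removed. They disappear when the option is kept and a floor at zero is added.

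These results relate to earlier work as follows. The usual asymptotic theory of the Sharpe ratio treats stationary returns over a growing horizon (Lo, 2002). Goetzmann, Ingersoll, Spiegel and Welch (2007), Vovk (2011) and Smerlak (2023) show that the ratio can misrepresent performance, through manipulation, near-total losses and heavy-tailed independent returns, respectively. Here the horizon is fixed, and the heavy tails are generated by an optimal continuous wealth process.

The limit law after a crossing is the one that Logan, Mallows, Rice and Shepp (1973) obtained for independent Cauchy samples. Its Poisson representation is due to LePage, Woodroofe and Zinn (1981). Its singularities at $\pm1$ and its bimodal graph are known; see also Fiorio, Hajivassiliou and Phillips (2010). What Theorem 2 adds is a proof of monotonicity on both sides of the poles, which we have not found elsewhere.

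The idea that singular sums along a random walk are governed by the observations closest to zero comes from Sakarya and de Jong (2022); see also Pötscher (2013) and Michel and de Jong (2020). Proposition 1 adapts it to signed returns. The ruin regime is related to sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005) and to the unfavorable "fair" games of Feller (1945). Those works concern identically distributed terms, whereas our volatilities sweep through the critical value. We know of no earlier limit theorem for the Sharpe ratio under either zero crossing or ruin.

Section 2 recalls the example and Section 3 sets up the model. Section 4 contains the main theorem, Section 5 studies the two-peak law, and Section 6 returns to the example. The longer proofs are in Appendix A.

## 2 A Motivating Example from Hedge Funds

Take the SAHARA utility $\hat U$ with threshold zero and parameters $\alpha,\beta>0$. Its derivative and the inverse of that derivative are
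$$
\hat U'(x)=\big(x+\sqrt{\beta^2+x^2}\big)^{-\alpha},\qquad \hat I(y)=\tfrac12\big(y^{-1/\alpha}-\beta^2y^{1/\alpha}\big).
$$
Let $x_0$ be the initial fund value and $B_t$ the bank account. A manager with management fee $v>0$ and performance fee $w\ge0$ maximizes $\mathbb E[U(X_T)]$, where
$$
U(x)=\hat U\big(vx+w(x-x_0B_T)^+\big).\tag{1}
$$
Liu and Shen (2024, Section 6) simulate the optimal fund over two years with
$$
\alpha=2,\qquad\beta=1,\qquad v=0.02,\qquad w=0.2,\qquad x_0=1.\tag{2}
$$

Two features are present at once. The option makes $U$ non-concave. Separately, the manager still holds risky assets when the fund is worth zero, so the denominator of a daily return can be arbitrarily small. We want to know which feature produces the peaks.

## 3 Model Setting

### 3.1 Market Model

We use the possibly incomplete Black–Scholes market of Liu and Shen. It is driven by a multidimensional Brownian motion $W$ with filtration $(\mathcal F_t)$, and has deterministic interest rate $r_t$, drift $\mu_t$ and volatility matrix $\sigma_t$. Put
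$$
B_t=e^{\int_0^tr_sds},\qquad \theta_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}(\mu_t-r_t\mathbf 1),\qquad
\xi_t=B_t^{-1}e^{-\int_0^t\theta_s^\top dW_s-\frac12\int_0^t\|\theta_s\|^2ds}.
$$
The following assumption is in force throughout.

**Assumption 1.** The rate $r$ is bounded, $t\mapsto\|\theta_t\|$ is Lipschitz and strictly positive on $[0,T]$, and $x_0>0$.

Let $d\mathbb Q/d\mathbb P=B_T\xi_T$. We change the clock by setting
$$
\vartheta^2=\int_0^T\|\theta_s\|^2ds,\qquad u(t)=\frac1{\vartheta^{2}}\int_0^t\|\theta_s\|^2ds,\qquad Z_{u(t)}=\frac1\vartheta\int_0^t\theta_s^\top(dW_s+\theta_sds).
$$
Then $(Z_u)_{0\le u\le1}$ is a standard Brownian motion under $\mathbb Q$ and has drift $\vartheta$ under $\mathbb P$. Moreover, $B_T\xi_T=e^{\vartheta^2/2-\vartheta Z_1}$.

### 3.2 PSAHARA Wealth and Its Sharpe Ratio

By Theorem 1 of Liu and Shen (2024), the optimal wealth for a PSAHARA utility is
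$$
X_t^*=\xi_t^{-1}\,\mathbb E[\xi_TI(y^*\xi_T)\mid\mathcal F_t],\tag{3}
$$
where $y^*>0$ is fixed by $X_0^*=x_0$ and $I(y)$ maximizes $U(x)-yx$. The function $I$ is nonincreasing. The half-line $(0,\infty)$ splits into finitely many intervals, on each of which $I$ is either constant or of the form
$$
I(y)=d_k+\tfrac12\Big((\gamma_k/y)^{1/\alpha_k}-\beta_k^2(\gamma_k/y)^{-1/\alpha_k}\Big),\qquad\alpha_k,\gamma_k>0.\tag{4}
$$
Kinks of the concave envelope of $U$ give the constant pieces, and its linear parts give jumps of $I$.

**Definition 1.** A *PSAHARA wealth process* is a process (3) with a nonconstant $I$ of this form. We allow $\beta_k=0$ and a constant last piece. This includes the piecewise HARA utilities of Liang, Liu, Ma and Vinoth (2024) and models with a liquidation floor.

Let $\pi_t^*$ be the replicating portfolio and let $M_{u(t)}=X_t^*/B_t$. Write $\phi_s$ for the $N(0,s)$ density, $\phi=\phi_1$, and $\Phi=1-\bar\Phi$ for the standard normal distribution function. Then $M$ is a continuous $\mathbb Q$-martingale, and
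$$
M_1=g(Z_1),\qquad M_u=F(u,Z_u),\qquad F(u,z)=\int g(y)\phi_{1-u}(y-z)\,dy\quad(u<1),
$$
where $g(z)=B_T^{-1}I(y^*B_T^{-1}e^{\vartheta^2/2-\vartheta z})$. The limit theorem uses only two properties of $g$.

**(G1)** The function $g$ is nondecreasing and nonconstant, $|g(z)|\le Ce^{C|z|}$, and $F(0,0)>0$.

**(G2)** If $\{g=0\}$ has nonempty interior $(z_-,z_+)$, where $z_-=-\infty$ is allowed, then at each finite endpoint
$$
g(z_\pm\pm y)=\pm c_\pm y^{\nu_\pm}(1+O(y))\quad\text{as }y\downarrow0,\qquad c_\pm>0,\quad\nu_\pm\ge0.
$$

Each piece of $g$ is either constant or smooth with positive derivative, so (G2) holds with $\nu_\pm\in\{0,1\}$. By (G1), $F$ is smooth and $F_z>0$ for $u<1$. In particular, $X_t^*\ne0$ almost surely for each fixed $t<T$.

**Definition 2.** The excess returns over $n$ equal periods are
$$
R_k=\frac{X^*_{kT/n}}{X^*_{(k-1)T/n}}-\frac{B_{kT/n}}{B_{(k-1)T/n}},\qquad k=1,\dots,n.
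$$
With $\bar R$ their arithmetic mean and $\hat s$ their sample standard deviation, the *realized Sharpe ratio* is $\mathrm{Sh}_n=\sqrt n\,\bar R/\hat s$.

Thus $\mathrm{Sh}_n$ is the $t$-statistic of the returns. The per-period Sharpe ratio is $\mathrm{Sh}_n/\sqrt n$, and the annualized one is $\mathrm{Sh}_n/\sqrt T$.

## 4 A Unified Limit Theorem for the Realized Sharpe Ratio

### 4.1 The Three Regimes

Let $\tau=\inf\{t\le T:X_t^*=0\}$, with $\inf\emptyset=\infty$. The events of *solvency*, *crossing* and *ruin at maturity* are
$$
\Omega_{\rm s}=\{\tau=\infty\},\qquad\Omega_{\rm c}=\{\tau<T\},\qquad\Omega_{\rm r}=\{\tau=T\}.
$$
On an extension of the probability space, take a standard normal variable $N$ and a Poisson process $\Pi$ on $\mathbb R\setminus\{0\}$ with intensity $x^{-2}dx$, both independent of $\mathcal F_T$. Define
$$
S=\lim_{\varepsilon\downarrow0}\sum_{x\in\Pi,\,|x|>\varepsilon}x,\qquad V=\sum_{x\in\Pi}x^2,\qquad\Lambda=\frac S{\sqrt V}.
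$$

We write "$\eta_n\Rightarrow\eta$ on $A$" if $\mathbb E[\psi(\eta_n);A']\to\mathbb E[\psi(\eta);A']$ for every bounded continuous $\psi$ and every $\mathcal F_T$-measurable $A'\subset A$. This is stable convergence (Häusler and Luschgy, 2015). It is preserved by equivalent changes of measure on $\mathcal F_T$, by continuous maps, by errors tending to zero in probability, and by increasing unions of the sets $A$. To prove it, one may replace indicators by a total family in $L^1(\mathcal G)$, where $\mathcal G\subset\mathcal F_T$ is any $\sigma$-field for which all the $\mathcal F_T$-measurable variables involved are measurable.

**Theorem 1.** *For every PSAHARA wealth process, and more generally under (G1) and (G2), the following hold as $n\to\infty$.*

*(a) On $\Omega_{\rm s}$, in probability,*
$$
\mathrm{Sh}_n\to\Sigma:=\frac1{\sqrt\Xi}\log\frac{X_T^*}{x_0B_T}+\frac{\sqrt\Xi}2,\qquad\text{where}\quad\Xi=\int_0^T\frac{\|\sigma_t^\top\pi_t^*\|^2}{(X_t^*)^2}\,dt.
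$$

*(b) On $\Omega_{\rm c}$,*
$$\mathrm{Sh}_n\Rightarrow\Lambda.$$

*(c) On $\Omega_{\rm r}$,*
$$\frac{\mathrm{Sh}_n}{\log n}\Rightarrow-\sqrt{\frac2\pi}\,|N|.$$

Part (a) is routine and is included to complete the classification. Part (b) says that the conditional law of $\mathrm{Sh}_n$, given any event of positive probability inside $\Omega_{\rm c}$, tends to the same symmetric law. Knowing the terminal wealth, or the depth of the fall below zero, does not help to predict it.

We always have $\{X_T^*<0\}\subset\Omega_{\rm c}$, so regime (b) has positive probability whenever the terminal wealth is unbounded below. If instead $X_T^*\ge0$, then $F>0$ for $u<1$, so $\Omega_{\rm c}=\emptyset$ and $\Omega_{\rm r}=\{X_T^*=0\}$.

**Remark 1.** A Black–Scholes call satisfies (G1) and (G2) with $\nu_+=1$. On the event that it expires worthless, the $t$-statistic of its returns therefore obeys (c). This remains true under $\mathbb Q$, although every excess return then has conditional mean zero.

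### 4.2 Technical Discussions

Put $u_k=u(kT/n)$ and $h_k=u_k-u_{k-1}$. Define the positive Lipschitz function $\kappa$ on $[0,1]$ by $\kappa(u(t))=Tu'(t)$. Then
$$
nh_k=\kappa(u_k)+O(1/n).\tag{5}
$$
For a process $G$, write $\Delta_kG=G_{u_k}-G_{u_{k-1}}$. Let
$$
\rho_k=\frac{\Delta_kM}{M_{u_{k-1}}},\qquad S_n=\sum_k\rho_k,\qquad V_n=\sum_k\rho_k^2.
$$
For $a\in(0,1)$, the superscripts $\le a$ and $>a$ restrict these sums to $u_k\le a$ and $u_k>a$. Away from zero we need only the standard convergence of Riemann sums and of quadratic variation (Revuz and Yor, 1999, Chapter IV).

**Lemma 1.** *Let $G$ be a continuous semimartingale. On the event that $G$ has no zero in $[a,a']$, the sums of $\Delta_kG/G_{u_{k-1}}$ and of its square over $a<u_k\le a'$ converge in probability to $\int_a^{a'}dG/G$ and $\int_a^{a'}d\langle G\rangle/G^2$. The largest term in absolute value tends to zero.*

Near a crossing, the observation closest to zero is at distance of order $1/n$, and the next return is of order $\sqrt n$.

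**Proposition 1.** *Suppose that $g$ takes both signs, and fix $a\in(0,1)$. There is an $\mathcal F_T$-measurable $\ell_a\ge0$, almost surely positive when $M$ has a zero in $[0,a)$, such that on the whole space*
$$
\big(n^{-1/2}S_n^{\le a},\ n^{-1}V_n^{\le a}\big)\Rightarrow(\ell_aS,\ \ell_a^2V).
$$

Near ruin the mechanism is different. The return $j$ periods before maturity is close to a centered lognormal variable with volatility of order $\sqrt n/j$. For $j$ below a threshold of order $\sqrt{n/\log n}$, the gains that balance its mean are too rare to appear in the sample.

**Proposition 2.** *The events $\Omega^a=\{M_u\ne0\text{ for all }u\in[a,1)\}$ increase to an event of probability one as $a\uparrow1$. Suppose that $\mathbb P(M_1=0)>0$, and let $D=\kappa(1)^{-1/2}\min(z_+-Z_1,\,Z_1-z_-)$. Then on $\Omega^a\cap\{M_1=0\}$,*
$$
\Big(\sqrt{\frac{\log n}n}\,S_n^{>a},\ \frac{(\log n)^3}n\,V_n^{>a}\Big)\Rightarrow\Big(-D,\ \frac{\pi D^2}{2N^2}\Big).
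$$

The model enters these limits only through the scale factors $\ell_a$ and $D$, which cancel in the Sharpe ratio.

*Proof of Theorem 1.* Let $q_n=\sum R_k/(\sum R_k^2)^{1/2}$. We have $R_k=(1+O(1/n))\rho_k$ uniformly in $k$, and $\sum|\rho_k|\le\sqrt{nV_n}$. Hence
$$
q_n=\big(1+O(1/n)\big)\frac{S_n}{\sqrt{V_n}}+O(n^{-1/2}),\qquad \mathrm{Sh}_n=q_n\sqrt{\frac{n-1}{n-q_n^2}}.
$$
It is therefore enough to prove the three limits for $S_n/\sqrt{V_n}$.

(a) Apply Lemma 1 on $[0,1]$. We have $\int_0^1d\langle M\rangle/M^2=\Xi$, which is positive because $F_z>0$. Itô's formula gives $\int_0^1dM/M=\log(M_1/x_0)+\Xi/2$.

(b) We may assume that $g$ takes both signs, since otherwise $\Omega_{\rm c}$ is empty. On $\Omega_{\rm c}\cap\Omega^a$ we have $\ell_a>0$. There we also have $S_n^{>a}=o_P(\sqrt n)$ and $V_n^{>a}=o_P(n)$, by Lemma 1 if $M_1\ne0$ and by Proposition 2 if $M_1=0$. Proposition 1 now gives the limit $\Lambda$ on $\Omega_{\rm c}\cap\Omega^a$. Let $a\uparrow1$.

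(c) Take $a=1/2$. On $\Omega_{\rm r}\subset\Omega^a\cap\{M_1=0\}$, Lemma 1 shows that $S_n^{\le a}$ and $V_n^{\le a}$ are $O_P(1)$. Since $D>0$ almost surely on this event, Proposition 2 gives the limit $-D/\sqrt{\pi D^2/(2N^2)}=-\sqrt{2/\pi}\,|N|$. ∎

## 5 Analysis of the Two-Peak Law

One dominant return makes a self-normalized sum close to $\pm1$. Likewise, $k$ comparable returns of the same sign make it close to $\pm\sqrt k$, so further bumps are conceivable. The next theorem excludes them.

**Theorem 2.** *The variable $\Lambda$ has an even density $f$ that is finite and continuous except at $\pm1$. It is strictly increasing on $[0,1)$ and nonincreasing on $(1,\infty)$, and*
$$
f(y)=\frac1{\pi^2}\log\frac1{|y-1|}+O(1)\qquad(y\to1).
$$

After a crossing, the limit law of the annualized Sharpe ratio thus has exactly two peaks, of equal size, at $\pm1/\sqrt T$. For a two-year horizon they are at about $\pm0.71$, whatever the fees and the market.

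## 6 Application: The Motivating Example Revisited

Let $p=\mathbb P(\Omega_{\rm c})$ be the weight of the two-peak law.

**Theorem 3.** *Consider the manager with utility (1).*

*(a) (Option, no floor.) Assume (2) and $1\le B_T\le1.1$. Almost surely, either $X_T^*<-18$ or $X_T^*>4.73B_T$. We have $p\ge\Phi(0.8-\vartheta)$, and*
$$
\mathbb P(\mathrm{Sh}_n\le y)\to p\int_{-\infty}^yf(x)\,dx\qquad\text{for every }y\le1.76.
$$
*The conditional laws of $\mathrm{Sh}_n$ given $\{X_T^*<-18\}$ and given $\Omega_{\rm c}\cap\{X_T^*>4.73B_T\}$ both converge to the law of $\Lambda$.*

*(b) (No option, no floor.) Let $w=0$, with any $\alpha,\beta,v,x_0>0$. Then $\mathrm{Sh}_n\Rightarrow\Sigma1_{\Omega_{\rm s}}+\Lambda1_{\Omega_{\rm c}}$, and*
$$
p=\Phi(-z_0-\vartheta)+e^{-2\vartheta z_0}\Phi(\vartheta-z_0),\qquad z_0=\frac\alpha\vartheta\operatorname{arsinh}\Big(\frac{vx_0B_T}\beta\,e^{-\vartheta^2/(2\alpha^2)}\Big).
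$$

*(c) (Option and floor.) Let $w>0$ and require the fund value to be nonnegative. Then $p=0$, $\mathbb P(X_T^*=0)>0$, and*
$$
\mathrm{Sh}_n/\log n\Rightarrow-\sqrt{2/\pi}\,|N|\,1_{\{X_T^*=0\}}.
$$

For illustration, take $T=2$ and the market $\mu=0.086$, $\sigma=0.1$, $r=0.03$ from the numerical section of Liu and Shen. Then $\vartheta\approx0.792$, and (a) gives $p>1/2$. If the option is removed and the rest of (2) is kept, (b) gives $z_0\approx0.0496$ and $p\approx0.91$. So a manager with a strictly concave objective produces the two-peak law with probability about nine tenths.

Part (a) confirms that the option makes the terminal wealth a gamble. However, winners that crossed zero and losers populate both peaks in the same way. Under a floor, as in (c), the Sharpe ratio does separate ruined funds from the others, but the ruined group moves off to $-\infty$.

**Remark 2.** These results concern the exact optimal wealth, equally weighted returns and $n\to\infty$. We prove no rate of convergence and have not rerun the daily simulations of Liu and Shen. They report that more than half of their ratios are negative. The limiting proportion in (a) is $p/2$, so our theorem does not account for an excess over one half.

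## Appendix A. Proofs

### A.1 Proof of Proposition 1

Since $g$ takes both signs and $F_z>0$, the function $F(u,\cdot)$ has a unique zero $b(u)$, and $b$ is smooth on $[0,1)$. Put $Y_u=Z_u-b(u)$, so that $Y_0>0$. On $[0,a]$,
$$
M_u=Y_uG_u,\qquad G_u=\int_0^1F_z\big(u,b(u)+yY_u\big)\,dy,
$$
and $G$ is a positive continuous semimartingale.

By the Cameron–Martin theorem, $Y$ is a Brownian motion on $[0,a]$ under an equivalent measure $\mathbb Q'$. Let $L$ be its local time at zero, normalized as an occupation density. Set
$$
\mathcal L=\int_0^a\kappa(u)^{-1/2}dL_u,\qquad\ell_a=\sqrt{2/\pi}\,\mathcal L.
$$
Brownian local time becomes positive immediately after the first zero, so $\ell_a$ has the stated positivity.

All sums below run over $u_k\le a$. For $K>0$, define
$$
N_k=\frac{\Delta_kY}{\sqrt{h_k}},\qquad\varepsilon_k=\sqrt{\frac{h_k}n},\qquad\zeta_k=\frac{\Delta_kY}{\sqrt n\,Y_{u_{k-1}}}=\frac{\varepsilon_kN_k}{Y_{u_{k-1}}},\qquad A_k=\{|Y_{u_{k-1}}|\le K\varepsilon_k\}.
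$$
By (5), $\varepsilon_k$ is of order $1/n$. In particular, $A_1=\emptyset$ for large $n$.

*Step 1: truncation.* Under $\mathbb Q'$, the variables $\zeta_k1_{A_k^c}$ are martingale differences, and the density of $Y_u$ is at most $(2\pi u)^{-1/2}$. Therefore
$$
\mathbb E'\Big(\sum\zeta_k1_{A_k^c}\Big)^2=\mathbb E'\sum\zeta_k^21_{A_k^c}\le\frac{\varepsilon_1^2}{Y_0^2}+\sum_{k\ge2}\frac{2\varepsilon_k}{K\sqrt{2\pi u_{k-1}}}\le o(1)+\frac CK.\tag{6}
$$
The same density bound gives $\sum\mathbb Q'(A_k)\le CK$.

*Step 2: the observations near zero.* For a continuous function $\varphi$ on $[0,a]$, let $\mathbb Q^\varphi$ have density $\exp(\int\varphi\,dY-\frac12\int\varphi^2du)$ with respect to $\mathbb Q'$. These densities are total in $L^1(\sigma(Y_u:u\le a))$. Under $\mathbb Q^\varphi$, the process $Y$ is a Brownian motion with drift $\varphi$.

Fix real $q_1,q_2$. Put $\psi(x)=e^{i(q_1x+q_2x^2)}-1$ and $\eta_k=\psi(\zeta_k)1_{A_k}$. Then
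$$
\mathbb E^\varphi\exp\Big(i\sum(q_1\zeta_k+q_2\zeta_k^2)1_{A_k}\Big)=1+\sum_{m\ge1}\ \sum_{k_1<\dots<k_m}\mathbb E^\varphi[\eta_{k_1}\cdots\eta_{k_m}].\tag{7}
$$
Write $k_0=1$ and $t_j=u_{k_j-1}$. The Markov property and the density bound give
$$
\big|\mathbb E^\varphi[\eta_{k_1}\cdots\eta_{k_m}]\big|\le\prod_{j=1}^m\frac{4K\varepsilon_{k_j}}{\sqrt{2\pi(t_j-t_{j-1})}}\le\prod_{j=1}^m\frac{CK}{\sqrt{n(k_j-k_{j-1})}}.
$$
Comparison with a Dirichlet integral bounds the $m$-th inner sum in (7) by $(CK)^m\pi^{m/2}/\Gamma(1+m/2)$. This is summable in $m$, so we may pass to the limit for each $m$ separately. For fixed $m$ and $K$, the same estimate shows that indices with some $t_j-t_{j-1}<\delta$ contribute $O(\sqrt\delta)$.

Consider indices for which all gaps are at least $\delta$. Let $\mathsf p(t_1,\dots,t_m)$ be the $\mathbb Q^\varphi$-density of $(Y_{t_1},\dots,Y_{t_m})$ at the origin. The density of $(Y_{t_j}/\varepsilon_{k_j},N_{k_j})_{j\le m}$ at $(y_j,x_j)_{j\le m}$ is a product of rescaled Gaussian transition densities. After division by $\prod_j\varepsilon_{k_j}$, it is bounded by $C_\delta\prod_je^{-x_j^2/4}$ and equals
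$$
\mathsf p(t_1,\dots,t_m)\prod_j\phi(x_j)+o(1),
$$
uniformly in the indices and locally uniformly in $(y_j,x_j)$. Hence
$$
\mathbb E^\varphi[\eta_{k_1}\cdots\eta_{k_m}]=\Psi_K^m\,\mathsf p(t_1,\dots,t_m)\prod_j\varepsilon_{k_j}+o(n^{-m}),\qquad\Psi_K=\int_{-K}^K\!\int_{\mathbb R}\psi(x/y)\phi(x)\,dx\,dy.
$$
By (5), $\varepsilon_k=h_k\kappa(u_{k-1})^{-1/2}(1+o(1))$. Taking Riemann sums and then letting $\delta\downarrow0$, we find that the $m$-th inner sum tends to
$$
\Psi_K^m\int_{0<t_1<\dots<t_m<a}\mathsf p(t_1,\dots,t_m)\prod_j\kappa(t_j)^{-1/2}\,dt=\frac{\Psi_K^m\,\mathbb E^\varphi[\mathcal L^m]}{m!}.
$$
The equality is Kac's moment formula for local time. Thus (7) tends to $\mathbb E^\varphi e^{\Psi_K\mathcal L}$.

In $\Psi_K$ we may replace $\psi$ by its even part, which is $O(1\wedge x^2)$. Substituting $z=x/y$ and using $\int|x|\phi(x)dx=\sqrt{2/\pi}$, we get
$$
\lim_{K\to\infty}\Psi_K=\sqrt{2/\pi}\,\Psi,\qquad\Psi=\int_{\mathbb R}\big(e^{iq_2z^2}\cos q_1z-1\big)\frac{dz}{z^2}.
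$$
For $\ell\ge0$, the characteristic function of $(\ell S,\ell^2V)$ is $e^{\ell\Psi}$. Since $\operatorname{Re}\Psi_K\le0$, dominated convergence and (6) give
$$
\Big(\sum\zeta_k,\ \sum\zeta_k^2\Big)\Rightarrow(\ell_aS,\ \ell_a^2V).\tag{8}
$$

*Step 3: from $Y$ to $M$.* With $\chi_k=\Delta_kG/G_{u_{k-1}}$, we have
$$
n^{-1/2}\rho_k=\zeta_k+\zeta_k\chi_k+n^{-1/2}\chi_k.
$$
By Lemma 1, $\sum\chi_k$ and $\sum\chi_k^2$ are $O_P(1)$, and $\max|\chi_k|\to0$. So the last term is negligible both in the sum and in the $\ell^2$ norm. For the middle term, the Cauchy–Schwarz inequality gives
$$
\sum|\zeta_k\chi_k|\le\max|\chi_k|\Big(\sum1_{A_k}\sum\zeta_k^2\Big)^{1/2}+\Big(\sum\zeta_k^21_{A_k^c}\sum\chi_k^2\Big)^{1/2}.
$$
Let $n\to\infty$ and then $K\to\infty$. By Step 1 and (8), the left side tends to zero in probability. The proposition follows from (8). ∎

### A.2 Two Lemmas for the Ruin Regime

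In the situation of (G2), let $\mathcal J=\big((z_-+z_+)/2,\,z_+\big)$ and $\nu=\nu_+$.

**Lemma 2.** *Put $x=z_+-z$. As $s\downarrow0$, uniformly for $z$ in compact subsets of $\mathcal J$,*
$$
F(1-s,z)=c_+\Gamma(\nu+1)(s/x)^{\nu+1}\phi_s(x)\big(1+O(s)\big).\tag{9}
$$
*At the same points, $\partial_z\log F=O(1/s)$ and $\partial_u\log F=O(1/s^2)$.*

*Proof.* The part of the integral defining $F$ that lies to the right of $z_+$ equals
$$
s\,\phi_s(x)\int_0^\infty g(z_++sy)\,e^{-xy-sy^2/2}\,dy.
$$
By (G1) and (G2), $|g(z_++y)-c_+y^\nu|\le Cy^{\nu+1}e^{Cy}$ for all $y>0$. Together with $0\le1-e^{-sy^2/2}\le sy^2/2$, this gives the right side of (9). The part to the left of $z_-$, if present, is $O(\phi_s(z-z_-))$. It is exponentially smaller, because $(z-z_-)-x$ is positive and bounded away from zero.

Differentiation in $z$ or in $u$ multiplies the integrand $g(y)\phi_s(y-z)$ by a factor of modulus at most $(1+|y-z|^2)/s$ or $(1+|y-z|^2)/s^2$, respectively. The preceding estimate, applied to $|g(y)|(1+|y-z|^2)$, shows that its integral against $\phi_s(y-z)$ is $O(F)$. ∎

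**Lemma 3.** *Let $N_1,N_2,\dots$ be independent standard normal variables. For $A>1$, put*
$$
E_j=\exp\Big(\frac AjN_j-\frac{A^2}{2j^2}\Big),\qquad\lambda=\sqrt{2\log A},\qquad m=\frac A{\lambda^3}.
$$
*If $A\to\infty$ and the integer $J$ satisfies $A\le J\le A^{3/2}$, then*
$$
\frac\lambda A\sum_{j\le J}(E_j-1)\to-1\ \text{ in probability},\qquad\frac1{m^2}\sum_{j\le J}(E_j-1)^2\to\frac\pi{2N^2}\ \text{ in law}.
$$

*Proof. Step 1: tails.* Let $\mathcal N(x)=\sum_{j\le J}\mathbb P(E_j>x)$. For $x>1$ and $l=\sqrt{2\log x}$,
$$
\mathbb P(E_j>x)=\bar\Phi\Big(\frac{l^2j}{2A}+\frac A{2j}\Big).
$$
As a function of real $j>0$, this is unimodal with maximum $\bar\Phi(l)\le1/x$. Its sum over $j\ge1$ therefore differs from its integral by at most $1/x$. Substituting $j=Ae^t/l$, symmetrizing in $t$, and putting $y=l\sinh t$, we find that the integral is
$$
\frac Al\int_{\mathbb R}\bar\Phi(l\cosh t)\cosh t\,dt=\frac A{l^2}\int_{\mathbb R}\bar\Phi\big(\sqrt{l^2+y^2}\big)\,dy.
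$$
By Mills' ratio and dominated convergence, this is at most $A/(l^3x)$ and is asymptotic to that bound as $x\to\infty$.

At $x=ym$ with $y>0$ fixed, we have $l\sim\lambda$. The terms with $j>J$ then contribute at most $A\int_1^\infty\bar\Phi(l^2t/2)\,dt=O(Ae^{-l^4/8})=o(1)$. Consequently,
$$
\mathcal N(ym)\to\frac1y,\qquad x\mathcal N(x)\le Cm\quad(x\ge\sqrt A),\qquad\int_0^{\sqrt A}x\mathcal N(x)\,dx=O(A^{3/2})=o(m^2).\tag{10}
$$
For the last bound, use $\mathcal N\le J$ on $(0,e)$ and $x\mathcal N(x)\le A+1$ on $[e,\infty)$.

*Step 2: squares.* Fix $q>0$ and let $a_j=\mathbb E[1-e^{-qE_j^2/m^2}]$. Since $1-e^{-x^2}\le x$ for $x\ge0$ and $\mathbb EE_j=1$, we have $a_j\le\sqrt q/m\to0$. By (10),
$$
\sum_{j\le J}a_j=\int_0^\infty2qy\,e^{-qy^2}\mathcal N(ym)\,dy\to\sqrt{\pi q}.
$$
Hence $\prod_{j\le J}(1-a_j)\to e^{-\sqrt{\pi q}}$, which is the Laplace transform of $\pi/(2N^2)$. This is the limit law of $m^{-2}\sum E_j^2$. Replacing $E_j$ by $E_j-1$ changes the $\ell^2$ norm by at most $\sqrt J=o(m)$.

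*Step 3: the sum.* By (10), the variance of $\sum E_j1_{\{E_j\le m\}}$ is at most $\int_0^m2x\mathcal N(x)dx=O(m^2)$. By Step 2, $\sum E_j1_{\{E_j>m\}}\le m^{-1}\sum E_j^2=O_P(m)$. Therefore
$$
\sum_{j\le J}(E_j-1)=-\sum_{j\le J}\mathbb E[E_j;E_j>m]+O_P(m).
$$
Put $l=\sqrt{2\log m}\sim\lambda$. The quantity $\mathbb E[E_j;E_j>m]=\Phi\big(\frac A{2j}-\frac{l^2j}{2A}\big)$ decreases in $j$, so its sum is
$$
O(1)+\frac Al\int_0^{Jl/A}\Phi\Big(\frac l2\Big(\frac1y-y\Big)\Big)dy.
$$
The integrand tends to $1_{\{y<1\}}$ almost everywhere, and dominated convergence shows that the sum is asymptotic to $A/\lambda$. Since $m=o(A/\lambda)$, the lemma follows. ∎

### A.3 Proof of Proposition 2

If $\{g=0\}$ has empty interior, then $M_1\ne0$ almost surely. Otherwise, up to a null set, $\{M_1=0\}$ is the union of $\{Z_1\in\mathcal J\}$ and its mirror image next to $z_-$. Replacing $g(z)$ by $-g(-z)$ and $Z$ by $-Z$ exchanges the two cases and leaves every $\rho_k$ unchanged. The sign of $F(0,0)$ plays no role here, so we treat only $\{Z_1\in\mathcal J\}$.

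On this event, (9) shows that $M_u>0$ for all $u<1$ close to $1$. On $\{M_1\ne0\}$, continuity excludes zeros near $1$. This proves the claim about $\Omega^a$.

*Step 1: time reversal.* Let $H_s=Z_1-Z_{1-s}$. Define an equivalent measure by
$$
\frac{d\tilde{\mathbb Q}}{d\mathbb Q}=\frac{\phi_{1/2}(Z_1)}{\phi_{1/2}(Z_{1/2})}.
$$
Under $\mathbb Q$, the variable $Z_{1/2}$ has density $\phi_{1/2}$ and is independent of the Brownian motion $(H_s)_{s\le1/2}$. Also $Z_1=Z_{1/2}+H_{1/2}$. Integrating out $Z_{1/2}$ shows that, under $\tilde{\mathbb Q}$, the process $(H_s)_{s\le1/2}$ is a Brownian motion independent of $Z_1$.

Number the periods backwards from maturity:
$$
s_j=1-u_{n-j},\quad\delta_j=s_{j+1}-s_j,\quad N_j=\frac{H_{s_{j+1}}-H_{s_j}}{\sqrt{\delta_j}},\quad x_j=z_+-Z_1+H_{s_j},\quad\tilde\rho_j=\rho_{n-j}.
$$
Then $1+\tilde\rho_j=M_{1-s_j}/M_{1-s_{j+1}}$ and $\tilde\rho_0=-1$. Put $A=D\sqrt n$ and $J=\lfloor n^{3/5}\rfloor$, and define $E_j$ as in Lemma 3.

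In Steps 2 and 3 we work on $\Omega^a\cap\{Z_1\in\mathcal J\}$, and constants may depend on the path. Lévy's modulus of continuity gives $N_j=O(\sqrt{\log n})$ and $H_{s_j}=O(\sqrt{s_j\log n})$, uniformly in $j$.

*Step 2: the indices $1\le j\le J$.* Let $\hat\sigma_j=x_j\sqrt{\delta_j}/s_j$. By (5),
$$
\delta_j=\frac{\kappa(1)}n\big(1+O(j/n)\big),\qquad s_j=\frac{\kappa(1)j}n\big(1+O(j/n)\big),\qquad\hat\sigma_j=\frac Aj\Big(1+O\big(n^{-1/5}\sqrt{\log n}\big)\Big).
$$
Since $x_{j+1}=x_j+\sqrt{\delta_j}N_j$, we have the exact identity
$$
\frac{x_{j+1}^2}{2s_{j+1}}-\frac{x_j^2}{2s_j}=\frac{N_j^2}2-\frac{s_j}{s_{j+1}}\cdot\frac{(N_j-\hat\sigma_j)^2}2.
$$
By (9), this expression equals $\log(1+\tilde\rho_j)$ up to $O(1/j+n^{-2/5})$. We compare it with $\log E_j=N_j^2/2-(N_j-A/j)^2/2$.

If $j\le\sqrt n/\log n$, then $\hat\sigma_j$ and $A/j$ are at least $c\log n$, and $s_j/s_{j+1}\ge1/3$ for large $n$. So both $1+\tilde\rho_j$ and $E_j$ lie in $(0,e^{-c'(\log n)^2})$.

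If $\sqrt n/\log n<j\le J$, then $A/j=O(\log n)$ and $s_j/s_{j+1}=1+O(1/j)$. The two logarithms differ by $O(n^{-1/5}(\log n)^3)$, so $1+\tilde\rho_j=E_j(1+O(n^{-1/6}))$.

Under $\tilde{\mathbb Q}$, the conditional mean of $\sum_{j=1}^JE_j$ given $Z_1$ is $J$. Hence
$$
\sum_{j=1}^J\big|\tilde\rho_j-(E_j-1)\big|=O_P(n^{3/5-1/6})=O_P(n^{13/30}).\tag{11}
$$

*Step 3: the indices $j>J$ with $s_j<1-a$.* For these indices,
$$
|\log(1+\tilde\rho_j)|\le C\Big(\frac{\sqrt{\log n/n}}{s_j}+\frac1{ns_j^2}\Big)\le\frac{C\sqrt{n\log n}}j.
$$
For $s_j$ below a small path-dependent $s^*>0$, this follows from the derivative bounds in Lemma 2. For larger $s_j$, it holds because $\log F$ is smooth near the compact graph $\{(u,Z_u):a\le u\le1-s^*\}$.

The bound tends to zero uniformly in $j>J$. Thus $\sum\tilde\rho_j^2$ and $\sum|\tilde\rho_j-\log(1+\tilde\rho_j)|$ over these indices are $O(n^{2/5}\log n)$. The sum of the logarithms telescopes to $\log M_{1-s_{J+1}}+O(1)$, which is $O(n^{2/5})$ by (9). Together with (11), this gives
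$$
S_n^{>a}=\sum_{j=1}^J(E_j-1)+O_P(n^{13/30}),\qquad\sqrt{V_n^{>a}}=\Big(\sum_{j=1}^J(E_j-1)^2\Big)^{1/2}+O_P(n^{13/30}).
$$
Both errors are $o_P\big(\sqrt n\,(\log n)^{-3/2}\big)$.

*Step 4: the limit.* Apply Lemma 3 under $\tilde{\mathbb Q}$, conditionally on $Z_1$, for $Z_1\in\mathcal J$. For large $n$ we have $A\le J\le A^{3/2}$, and $\lambda^2\sim\log n$. This gives the asserted limit for the two sums of the $E_j$, conditionally on $Z_1$.

Given $Z_1$, those sums depend only on $H$ up to time $s_{J+1}$, which tends to zero. For each $\delta>0$, they are therefore eventually conditionally independent of $(H_s-H_\delta)_{\delta\le s\le1/2}$. Products of a bounded function of such a process and a bounded function of $Z_1$ are total in $L^1(\sigma(Z_1,H_s:s\le1/2))$. The convergence is therefore stable, and Step 3 transfers it to $(S_n^{>a},V_n^{>a})$ on $\Omega^a\cap\{Z_1\in\mathcal J\}$. ∎

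### A.4 Proof of Theorem 2

*Step 1: a recursion.* The exponential formula for $\Pi$ gives $\mathbb Ee^{iqS}=e^{-\pi|q|}$ and $\mathbb Ee^{-qV}=e^{-2\sqrt{\pi q}}$. So $S$ has density $1/(\pi^2+s^2)$, and $V$ has the law of $2\pi/N^2$. In particular, $\mathbb EV^{-1}=1/(2\pi)$.

Since $\sum_{x\in\Pi}x^2/V=1$, the Mecke formula gives, for measurable $\psi\ge0$,
$$
\mathbb E\psi(S,V)=\mathbb E\int_{\mathbb R}\frac{\psi(S+x,V+x^2)}{V+x^2}\,dx.\tag{12}
$$
Taking $\psi$ to depend on $S$ alone shows that $s\mapsto\mathbb E[(V+(s-S)^2)^{-1}]$ is a density of $S$. It is continuous by dominated convergence. Evaluating at zero, we obtain
$$
\mathbb E\big[(V+S^2)^{-1}\big]=\pi^{-2}.\tag{13}
$$

For $k\ge0$, let $P_k$ be the law of $\Lambda$ under the probability with density proportional to $V^{-k/2}$. Given their absolute values, the points of $\Pi$ have independent fair signs. Hence each $P_k$ is symmetric with second moment one.

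Let $\omega_k$ have density $c_k\cos^k\omega$ on $(-\pi/2,\pi/2)$. For a law $P$, let $T_kP$ be the law of $\sin\omega_k+X\cos\omega_k$, where $X\sim P$ is independent of $\omega_k$. Substituting $x=\sqrt V\tan\omega$ in (12) gives
$$
\mathbb E\big[V^{-k/2}\psi(\Lambda)\big]=\mathbb E\Big[V^{-(k+1)/2}\int_{-\pi/2}^{\pi/2}\psi(\sin\omega+\Lambda\cos\omega)\cos^k\omega\,d\omega\Big].
$$
That is, $P_k=T_kP_{k+1}$. This is a signed form of the stick-breaking construction of Perman, Pitman and Yor (1992).

*Step 2: $T_k$ preserves symmetric unimodality for $k\ge1$.* The symmetric unimodal laws are the mixtures of uniform laws on intervals $[-b,b]$, $b\ge0$, and this class is weakly closed (Dharmadhikari and Joag-Dev, 1988, Chapter 1). It therefore suffices to take $P$ uniform on $[-b,b]$, with $b=\tan\varphi$ and $0<\varphi<\pi/2$.

The density of $T_kP$ is even and vanishes for $y>1/\cos\varphi$. For $0\le y\le1/\cos\varphi$, write $y\cos\varphi=\sin\chi$ with $\chi\in[0,\pi/2]$. The condition $|y-\sin\omega|\le b\cos\omega$ reads $\sin(\omega-\varphi)\le\sin\chi\le\sin(\omega+\varphi)$. The density at $y$ is thus
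$$
\frac{c_k}{2b}\int_{\chi-\varphi}^{\min(\chi+\varphi,\ \pi-\chi-\varphi)}\cos^{k-1}\omega\,d\omega.\tag{14}
$$
If $y<1$, then $\chi+\varphi<\pi/2$, and the derivative of the integral in $\chi$ is $\cos^{k-1}(\chi+\varphi)-\cos^{k-1}(\chi-\varphi)\le0$. If $y>1$, the interval of integration shrinks as $y$ grows. So (14) is nonincreasing in $y\ge0$.

For $k=1$ and $0\le y\le1$, expression (14) is constant. Since $c_1=1/2$, its value is
$$
\frac{\arctan b}{2b}=\frac12\int\frac{P(dx)}{1+x^2}.\tag{15}
$$
The right side is also the correct value when $P$ is the point mass at zero. By mixing, it is correct for every symmetric unimodal $P$.

*Step 3: the law $P_1$.* Iterating Step 1 gives $P_2=T_2\cdots T_KP_{K+1}$. Replacing $P_{K+1}$ by the point mass at zero changes the corresponding random variable by a term with second moment
$$
\prod_{j=2}^K\mathbb E\cos^2\omega_j=\prod_{j=2}^K\frac{j+1}{j+2}=\frac3{K+2}.
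$$
By Step 2, $P_2$ is therefore a weak limit of symmetric unimodal laws, and so is symmetric unimodal. Hence $P_1=T_1P_2$ has an even density $f_1$ that is nonincreasing on $[0,\infty)$. By (13) and (15),
$$
f_1(x)=\frac{\mathbb E[(V+S^2)^{-1}]}{2\,\mathbb EV^{-1}}=\frac1\pi\qquad(|x|<1).\tag{16}
$$

*Step 4: the law $P_0$ of $\Lambda$.* Let $X\sim P_1$. Since $X$ is symmetric, we may take $\omega_0$ uniform on the whole circle without changing the law of $\sin\omega_0+X\cos\omega_0$. By rotation invariance, $\Lambda$ then has the law of $\sqrt{1+X^2}\sin\omega_0$. This is a mixture of arcsine laws, with density
$$
f(y)=\frac1\pi\int_{\{x:\,1+x^2>y^2\}}\frac{f_1(x)}{\sqrt{1+x^2-y^2}}\,dx.
$$
On $[0,1)$, this is finite, continuous and strictly increasing. For $y>1$, it equals
$$
\frac2\pi\int_0^\infty f_1\big(\sqrt{y^2-1}\,\cosh t\big)\,dt,
$$
which is nonincreasing in $y$. It is finite and continuous there by dominated convergence, because $f_1$ is monotone and $f_1(x)\le1/(2x)$ for $x>0$.

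As $y\to1$, the region $|x|>1$ contributes $O(1)$ to $f(y)$. By (16), the region $|x|<1$ contributes $\pi^{-2}\log(1/|1-y^2|)+O(1)$. ∎

### A.5 Proof of Theorem 3

(a) We have $U=\max(U_1,U_2)$, where $U_1(x)=\hat U(0.02x)$ and $U_2(x)=\hat U(0.22x-0.2B_T)$. Up to an additive constant, $\sup_x(\hat U(x)-yx)=-y^{1/2}+y^{3/2}/3$. Writing $y=0.02s^2$ with $s>0$, we obtain
$$
\sup_x\big(U_1(x)-yx\big)-\sup_x\big(U_2(x)-yx\big)=s\Big[\frac{1-11^{-3/2}}3s^2+\frac{B_T}{55}s-\big(1-11^{-1/2}\big)\Big].
$$
The bracket increases in $s$. For $1\le B_T\le1.1$, it is negative at $s=1.43$ and positive at $s=1.45$.

Above its root, $I(y)=25(1/s-s)<-18$. Below its root,
$$
\frac{I(y)}{B_T}=\frac{\hat I(s^2/11)/B_T+0.2}{0.22}>\frac{0.925/1.1+0.2}{0.22}>4.73.
$$
Thus $\Omega_{\rm r}$ is null, and $M_1>4.73$ on $\Omega_{\rm s}$. By the inequality of arithmetic and geometric means,
$$
\Sigma\ge\sqrt{2\log M_1}>1.76\qquad\text{on }\Omega_{\rm s}.
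$$
Theorem 1 now gives the limit of $\mathbb P(\mathrm{Sh}_n\le y)$ for $y\le1.76$.

Both conditioning events lie in $\Omega_{\rm c}$ and have positive probability. For the second, it suffices that $Z_{1/2}$ be very negative and $Z_1$ very large. The conditional limits follow from Theorem 1(b).

Finally, optional stopping at the first zero of $M$ gives $1=\mathbb E^{\mathbb Q}[M_1;\Omega_{\rm s}]$. Hence
$$
\mathbb Q(\Omega_{\rm s})\le1/4.73<\Phi(-0.8)=\mathbb Q(Z_1>0.8).
$$
The density $d\mathbb P/d\mathbb Q$ is increasing in $Z_1$, so the Neyman–Pearson lemma yields $\mathbb P(\Omega_{\rm s})\le\mathbb P(Z_1>0.8)=\Phi(\vartheta-0.8)$. This is the stated bound on $p$.

(b) Here $I(y)=\hat I(y/v)/v$. For some constant $z_0$, therefore,
$$
g(z)=\frac\beta{vB_T}\sinh\frac{\vartheta(z+z_0)}\alpha,\qquad F(u,z)=e^{\vartheta^2(1-u)/(2\alpha^2)}g(z).
$$
The budget equation $F(0,0)=x_0$ gives the stated $z_0$. The event $\Omega_{\rm r}$ is null, and $\Omega_{\rm c}$ is the event that $Z$ hits $-z_0$ before time $1$. The formula for $p$ is the first-passage probability of a Brownian motion with drift $\vartheta$.

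(c) By the usual Lagrangian argument (Carpenter, 2000), the optimal wealth is given by (3), where $I(y)$ now maximizes $U(x)-yx$ over $x\ge0$. The maximizer is nonincreasing in $y$. It is either $0$ or a critical point on one of the two smooth branches of $U$. Hence $I$ has the form in Definition 1.

The slope of $U$ is bounded on $[0,\infty)$, so $I(y)=0$ for large $y$, and $\mathbb P(X_T^*=0)>0$. Since $g\ge0$, we have $\Omega_{\rm c}=\emptyset$ and $\Omega_{\rm r}=\{X_T^*=0\}$. Parts (a) and (c) of Theorem 1 finish the proof. ∎
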